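\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\shift}{\operatorname{shift}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\eps}{\varepsilon}
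\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\SPD}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}

\title{Curvature and the Limits of Locally Private Surrogate Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a manifold-valued observation can be replaced by a locally
private random point without moving the population Fr\'echet mean. On a
Riemannian symmetric space, the worst-case shift of the mean can be made
arbitrarily small if and only if the sectional curvature is nonnegative. On
spheres, projective spaces and compact Lie groups we construct a mechanism with
no shift at all. The ordinary sample mean of its outputs is asymptotically
normal, has variance of the optimal order, and yields Wald regions. On an
irreducible space of noncompact type, the only randomisation that preserves all
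means is the identity. For data in a small ball of radius $r$, the least shift
of an $\eps$-private mechanism is then of order $r^7/\eps^2$ when $r/\eps$ is
small, and of order $r$ when $r/\eps$ is large. These bounds cover hyperbolic
space and positive-definite matrices with the affine-invariant metric.
\end{abstract}

\section{Introduction}\label{sec:intro}

Directions, shapes, rotations and diffusion tensors are often measured on
individuals, and all of them take values in curved spaces. Their standard
summary is the Fr\'echet mean $b(P)$, the minimiser of
\[
 F_P(x)=\tfrac12\,\E_P\{d(x,Y)^2\},\qquad x\in M
\]
\citep{BP2005,Afsari2011}. When no curator is trusted, the simplest protection
is for each participant to publish a random point $Z\in M$ in place of $Y$. We
call $Z$ a surrogate. Surrogates need no interaction, can be reused, and can be
passed to existing software. In Euclidean space they also have the right target,
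because centred noise preserves the mean of every distribution.

\citet{ChangJiangHu2026} observe that a surrogate generally changes the target
of a nonlinear loss. They derive the shift caused by a given channel, and they
avoid it by collecting private gradients at adaptively chosen queries. This
leaves a basic question open. Is the shift a defect of particular mechanisms, or
does the geometry force it? A mechanism without shift must work for all data
distributions at once, so it is not enough to centre the noise at each input.

We answer the question for all Riemannian symmetric spaces, a class containing
every manifold in their examples. The answer is decided by the sign of the
curvature.
\begin{enumerate}[(i)]
\item The infimum of the worst-case shift over all locally private mechanisms is
zero if and only if $M$ has nonnegative curvature (Theorem~\ref{thm:main}).
\item On compact spaces of rank one and on compact Lie groups, a corrected
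Laplace mechanism has shift exactly zero. The sample mean of the surrogates has
the optimal order of variance in the sample size, privacy level and data radius
(Theorems~\ref{thm:exact} and~\ref{thm:clt}).
\item On an irreducible space of noncompact type, a randomisation that nearly
preserves all means is nearly the identity (Theorem~\ref{thm:rigid}). This
statement makes no privacy assumption.
\item Whenever some curvature is negative, the optimal shift on a small ball of
radius $r$ has order $r^7/\eps^2$ for small $r/\eps$. For large $r/\eps$ it has
order $r$, which is also achieved by ignoring the data
(Theorem~\ref{thm:sharp}).
\end{enumerate}

The construction uses the cut locus, which intrinsic statistics usually tries to
avoid. On a sphere, squared distance is singular at the antipode, so its
Fourier coefficients decay only polynomially. Its smooth part near the data can
therefore be recovered by deconvolution with a smooth signed kernel. Adding
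uniform mass makes that kernel positive and changes the objective only by a
constant. For the converse, we show that preserving means forces the surrogate
loss to be a multiple of squared distance, up to terms free of the parameter. A
fourth-order differential inequality rules this out under negative curvature.

Private mechanisms on manifolds include Laplace, gradient-based, Gaussian and
heat-kernel constructions
\citep{Reimherr2021,Soto2022,Jiang2023,ChangEtAl2026,JiangChangHu2026}. They are
mainly applied to a summary held by a curator, where the noise shrinks with the
sample size. \citet{Weggenmann2021} perturb individual directional records.
Unbiased local mechanisms for Euclidean means are given by \citet{DJW2018}, and
\citet{JiangMeasurement2024} remove the bias in regression by changing the
estimator. That barycentres on a manifold are not associative is classical
\citep{EmeryMokobodzki1991}. We know of no earlier private mechanism that
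preserves all intrinsic means on a curved space, and of no lower bound on the
shift that holds for all mechanisms.

The proofs draw on several known ideas. Mixing with the uniform law goes back to
randomised response \citep{Warner1965}, and spherical deconvolution is developed
by \citet{Healy1998}. The influence of antipodal mass on the Fr\'echet function
is familiar from smeary limit theorems \citep{Hotz2015,Eltzner2019}. The first
step of our rigidity proof is a quantitative form of Osband's principle
\citep{Osband1985,Gneiting2011}. The optimal mechanism in negative curvature
uses the fact that Bregman losses elicit the Euclidean mean \citep{Savage1971}.

Section~\ref{sec:method} defines the shift and the mechanism.
Section~\ref{sec:theory} states the results, Section~\ref{sec:applications}
gives applications, and Section~\ref{sec:conclusion} concludes. All proofs are
in Appendices~\ref{app:compact}--\ref{app:shift}.

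\section{Methodology}\label{sec:method}

\subsection{Geometric and statistical setup}

Let $M$ be a connected Riemannian symmetric space of dimension $p$, and write
\[
 \rho(x,y)=\tfrac12d(x,y)^2 .
\]
Derivatives, including the Laplacian $\Delta$, act on the first argument unless
stated otherwise. The space $M$ is an isometric product of a Euclidean space, a
compact symmetric space, and irreducible spaces of noncompact type
\citep[Chapter~8]{Wolf2011}. Its sectional curvature is nonnegative exactly when
no factor of the last kind occurs. Fr\'echet functions add over the factors, so
means are computed factor by factor.

Let $\bar\kappa\ge0$ be the positive part of the largest sectional curvature, and
put
\[
 r_M=\tfrac12\min\bigl\{\inj M,\ \pi/(2\sqrt{\bar\kappa})\bigr\}\in(0,\infty].
\]
The data lie in a closed ball $K=B(o,r)$ with $0<r<r_M$. Every law $P$ on $K$
then has a unique global Fr\'echet mean $b(P)$, which belongs to $K$
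\citep[Theorem~2.1]{Afsari2011}. In the compact case we fix radii
$r\le r_1<r_2<r_3<r_M$. Positive constants $c,C$ depend only on $M$ and these
three radii, and may change from line to line.

A kernel $f(x,y)$ is \emph{invariant} if it is unchanged when an isometry is
applied to both arguments. The geodesic symmetry at a midpoint exchanges $x$ and
$y$, so invariant kernels are symmetric. Their convolution
$(f*g)(x,y)=\int f(x,z)g(z,y)\,dz$ is invariant and hence commutative. We write
$\Id$ for its identity element. Volume on a compact space is normalised to one.

\subsection{Local privacy and target shift}

\begin{definition}
A surrogate mechanism is a Markov kernel $Q$ from $K$ to $M$. It is
$(\eps,\delta)$-locally differentially private, or $(\eps,\delta)$-LDP, if
\[
 Q(S\mid y)\le e^\eps Q(S\mid y')+\delta
\]
for all $y,y'\in K$ and all Borel sets $S$. We say $\eps$-LDP when $\delta=0$.
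If $QP$ denotes the law of the surrogate when $Y\sim P$, the target shift of $Q$
is
\[
 \shift(Q)=\sup_P\ \sup_{x\in\operatorname{argmin}_MF_{QP}}d\{x,b(P)\}.
\]
The first supremum is over all laws on $K$. The shift is infinite if some
$F_{QP}$ is infinite.
\end{definition}

The output may lie anywhere in $M$. No symmetry, density or continuity in $y$ is
required. Sample Fr\'echet means are consistent, so the shift is the worst-case
error that remains with infinitely many participants. We study
\[
 \beta(r,\eps,\delta)=\inf\{\shift(Q):Q\text{ is }(\eps,\delta)\text{-LDP}\}.
\]

\subsection{The corrected Laplace mechanism}\label{sec:mechanism}

\begin{assumption}\label{ass:compact}
$M$ is a compact symmetric space of rank one, or a compact connected Lie group
with a bi-invariant metric.
\end{assumption}

The rank-one spaces are the spheres, the real, complex and quaternionic
projective spaces, and the Cayley plane.

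\begin{proposition}\label{prop:corrector}
Under Assumption~\ref{ass:compact}, there is a smooth invariant kernel $w$ such
that $\rho-w*\rho$ is constant on $\{(x,y):d(x,y)\le2r_3\}$.
\end{proposition}

The proof constructs $w$. Choose a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that
equals one near zero and vanishes beyond $2(r_3-r_2)$. Define the truncated
Laplace density and its correction by
\[
 k_s(y,z)\propto e^{-d(y,z)/s}\chi\{d(y,z)\},\qquad e_s=w-k_s*w .
\]
The correction integrates to zero and is $O(s^2)$. Take $A_0$ so that
$|e_s|\le A_0s^2/2$ for $s\le1$. The release density is
\begin{equation}\label{eq:mechanism}
 q(y,z)=1-t+t\,\frac{k_s(y,z)+e_s(y,z)+A_0s^2}{1+A_0s^2}.
\end{equation}
It is tuned by one parameter $\lambda>0$:
\begin{equation}\label{eq:tuning}
 (s,t)=
 \begin{cases}
  (C_0/\lambda,\ 1),&\lambda\ge C_0/s_0,\\
  (s_0,\ t_0\lambda),&\lambda<C_0/s_0.
 \end{cases}
\end{equation}
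The constants $C_0,s_0,t_0$ are fixed in Appendix~\ref{app:compact}.

The analyst treats $Z_1,\dots,Z_n$ as data and takes a minimiser $\hat x_n$ of
$F_n(x)=n^{-1}\sum_i\rho(x,Z_i)$. In an orthonormal basis $(v_i)$ at $\hat x_n$,
put
\begin{align*}
 \widehat\Sigma_n&=n^{-1}\textstyle\sum_i\Log_{\hat x_n}Z_i\otimes\Log_{\hat x_n}Z_i,\\
 D_n(v)&=h_n^{-2}\bigl\{F_n(\Exp_{\hat x_n}(h_nv))+F_n(\Exp_{\hat x_n}(-h_nv))
            -2F_n(\hat x_n)\bigr\},\\
 (\widehat H_n)_{ij}&=\{D_n(v_i+v_j)-D_n(v_i-v_j)\}/4 .
\end{align*}
On the cut locus, $\Log$ denotes any minimising vector. Second differences are
used because averaged sample Hessians can miss the contribution of the cut
locus. With $\widehat\Xi_n=\widehat H_n^{-1}\widehat\Sigma_n\widehat H_n^{-1}$,
the Wald region is
\begin{equation}\label{eq:wald}
 \mathcal C_n=\bigl\{x:\ n(\Log_{\hat x_n}x)^\T\widehat\Xi_n^{-1}
 \Log_{\hat x_n}x\le\chi^2_{p,1-\alpha}\bigr\}.
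\end{equation}

\begin{algorithm}[!htbp]
\caption{Inference from corrected surrogates}
\begin{algorithmic}[1]
\State Set $\lambda=\eps/(2r)$ and choose $(s,t)$ by \eqref{eq:tuning}.
\State Each participant independently publishes $Z_i\sim q(Y_i,\cdot)$.
\State Compute the sample Fr\'echet mean $\hat x_n$ of $Z_1,\dots,Z_n$.
\State \Return $\hat x_n$ and the region \eqref{eq:wald}.
\end{algorithmic}
\end{algorithm}

The last two steps use no knowledge of the mechanism or of $\eps$.

\section{Theoretical results}\label{sec:theory}

\subsection{Classification by curvature}

\begin{theorem}[Curvature dichotomy]\label{thm:main}
Let $M$ be a symmetric space, $0<r<r_M$, $0<\eps<\infty$ and $0\le\delta<1$.
Then $\beta(r,\eps,\delta)=0$ if and only if $M$ has nonnegative sectional
curvature.
\end{theorem}

The criterion does not involve the privacy level or the radius. The next two
subsections give quantitative forms of its two directions.

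\subsection{Exact surrogates and inference}

\begin{theorem}[Exact preservation]\label{thm:exact}
Under Assumption~\ref{ass:compact}, for every $\lambda>0$ the density
\eqref{eq:mechanism} has the following properties.
\begin{enumerate}[(a)]
\item $q(y,z)\le e^{\lambda d(y,y')}q(y',z)$ for all $y,y',z\in M$. In
particular, $\lambda=\eps/(2r)$ gives $\eps$-LDP on $K$.
\item With $c_\lambda=t/(1+A_0s^2)$ and a constant $a_\lambda$,
\begin{equation}\label{eq:identity}
 \E\{\rho(x,Z)\mid Y=y\}=c_\lambda\rho(x,y)+a_\lambda
 \qquad\text{whenever }d(x,y)\le2r_2 .
\end{equation}
\item If $P$ is supported in any ball of radius $r_1$, then $b(P)$ is the unique
global minimiser of $F_{QP}$.
\end{enumerate}
\end{theorem}

Property (a) is metric privacy in the sense of \citet{Chatzikokolakis2013}. The
mechanism does not need to know where the ball containing the data is centred.

\begin{theorem}[Wald inference]\label{thm:clt}
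In the setting of Theorem~\ref{thm:exact}, let $Y_1,\dots,Y_n$ be independent
with law $P$ on $K$, and put $x_\star=b(P)$. Then
\[
 \sqrt n\,\Log_{x_\star}\hat x_n\Rightarrow\mathsf N(0,\Xi),\qquad
 \Xi=H^{-1}\Sigma H^{-1},\qquad \tr\Xi\le C(r^2+\lambda^{-2}),
\]
where $H=c_\lambda\Hess F_P(x_\star)$ and
$\Sigma=\E(\Log_{x_\star}Z\otimes\Log_{x_\star}Z)$. If $h_n\to0$ and
$\sqrt n\,h_n\to\infty$, then $\Pr(x_\star\in\mathcal C_n)\to1-\alpha$.
\end{theorem}

For $\eps\le1$ and $\lambda=\eps/(2r)$, the asymptotic variance is
$O\{r^2/(n\eps^2)\}$. Laws on a diameter of $K$ reproduce the problem of a
bounded real mean. Its minimax risk has this order even for sequentially
interactive protocols \citep{DJW2018}. On a fixed space of this kind, private
gradients can therefore improve the worst-case risk by at most a constant factor.

\begin{remark}
Distant outputs cannot be dispensed with. On a compact semisimple group,
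$\Delta^2\rho$ is a nonzero constant inside the injectivity radius, by
\eqref{eq:biharmonic}. If \eqref{eq:identity} held with $d(y,Z)$ bounded strictly
below that radius, applying $\Delta^2$ would give $c_\lambda=1$. Applying
$\Delta$ would then give $\E\Delta\rho(y,Z)=p$. Positive Ricci curvature makes
$\Delta\rho<p$ off the diagonal, so $Z=y$.
\end{remark}

On the remaining compact spaces, including Grassmannians, a shift $\tau$ costs a
factor in variance that is only polynomial in $\log(1/\tau)$.

\begin{proposition}\label{prop:compact}
Let $M$ be any compact symmetric space and $0<\eps\le1$. For every integer
$N\ge C$ there is an $\eps$-LDP mechanism with $\shift(Q)\le C3^{-N}$. For each
$P$ on $K$, the function $F_{QP}$ has a unique minimiser. The sample mean of the
surrogates is asymptotically normal about it, with $\tr\Xi\le N^C/\eps^2$.
\end{proposition}

\subsection{Rigidity and the optimal shift}

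\begin{theorem}[Rigidity]\label{thm:rigid}
Let $M$ be irreducible of noncompact type, and let $Q$ be any Markov kernel from
$K$ to $M$. Suppose that $B(y,h)\subset K$ and
$\zeta:=h^{-5}\shift(Q)+h^4\le c$. Then
\[
 \E\left\{\frac{d(y,Z)^2}{1+d(y,Z)}\ \middle|\ Y=y\right\}\le C\zeta .
\]
In particular, if $\shift(Q)=0$, then $Z=y$ almost surely for every $y$ in the
interior of $K$.
\end{theorem}

These spaces thus have no analogue of centred noise. The proof uses only data
distributions with at most $p+2$ atoms.

\begin{theorem}[Optimal shift]\label{thm:sharp}
Let $M$ be a symmetric space with a factor of noncompact type. There are
$r_0,c_1,C_1>0$ such that, for $0<r\le r_0$ and $0<\eps\le1$,
\[
 \beta(r,\eps,0)\asymp
 \begin{cases}
  r^7/\eps^2,& r\le c_1\eps,\\
  r,& r\ge C_1\eps .
 \end{cases}
\]
All constants depend only on $M$.
\end{theorem}

The exponent seven arises as follows. Privacy requires noise of scale
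$s\asymp r/\eps$. Isotropic noise adds to the loss a quartic term with
coefficient $O(s^2)$, which moves the mean by $O(s^2r^3)$. A small correction
turns this term into a Bregman loss, and the shift falls to $O(s^2r^5)$.
Theorem~\ref{thm:rigid} shows that no further cancellation is possible. In the
second regime, larger noise stiffens the objective as fast as it increases the
gradient. The mean of the surrogates can then no longer follow the data.

\subsection{A centre that is preserved}

The obstruction can be avoided by a small change of target. Let $B_{y,v}$ be the
Busemann function of the ray from $y$ with unit velocity $v$, normalised to
vanish at $y$. Put $\ell(x,y)=\E_vB_{y,v}(x)$, with $v$ uniform. On the
hyperbolic plane this is $2\log\cosh\{d(x,y)/2\}$.

\begin{proposition}\label{prop:busemann}
Let $M$ be irreducible of noncompact type. For every $P$ on $K$, the function
$\E_P\ell(x,Y)$ has a unique minimiser $b^\circ(P)$. Every invariant mechanism
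with a finite first moment preserves $b^\circ(P)$. For $r\le c$,
\[
 d\{b^\circ(P),b(P)\}\le Cr^3 .
\]
\end{proposition}

The ordinary Riemannian Laplace mechanism is therefore exact for $b^\circ$, and
it can be made $\eps$-LDP when $r\le c\eps$. The ingredients here are classical.
Barycentres of Busemann functions are due to \citet{DouadyEarle1986} and
\citet{BCG1995}. Dispersions that add under convolution appear in
\citet{Karpelevich1959}.

\section{Statistical applications}\label{sec:applications}

\subsection{Directions, shapes and rotations}

Assumption~\ref{ass:compact} covers directions on spheres, axes in real
projective space, planar shapes in complex projective space
\citep{Kendall1984}, rotations, and vectors of angles. Products are handled by
dividing the privacy budget among the factors. Identity \eqref{eq:identity}
preserves the whole objective, so conditioning on $(X,Y)$ gives the following.

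\begin{corollary}
Under Assumption~\ref{ass:compact}, let $X$ be a public covariate, let $Y\in K$,
and draw $Z$ from $q(Y,\cdot)$. For every measurable regression function $f$
with values in $K$,
\[
 \E\rho\{f(X),Z\}=c_\lambda\E\rho\{f(X),Y\}+a_\lambda .
\]
\end{corollary}

One released data set thus has the same group means, conditional means and
least-squares regression targets in $K$ as the original data. The regression
model may be misspecified, and it may be chosen after the release.

\subsection{Positive-definite matrices}

With the affine-invariant metric, the cone $\SPD_m$ is the product of a line,
parametrised by $\log\det$, and the irreducible space
$\mathrm{SL}_m(\R)/\mathrm{SO}(m)$. Fixing the determinant of the input and
applying Theorem~\ref{thm:rigid} to the second factor gives the following.

\begin{corollary}
Let $m\ge2$. If a mechanism preserves the affine-invariant mean of every law on
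$K\subset\SPD_m$, then at each interior input $Y$ its output is almost surely a
scalar multiple of $Y$.
\end{corollary}

For a diffusion tensor, such a mechanism discloses the orientation and all
eigenvalue ratios. The best private mechanism has the shift in
Theorem~\ref{thm:sharp}, as it does in hyperbolic space. The log-Euclidean
metric is flat, so it admits exact surrogates at every privacy level.

\section{Concluding remarks}\label{sec:conclusion}

On symmetric spaces, the sign of the curvature decides whether private
surrogates can stand in for the data when estimating a Fr\'echet mean. On the
usual spaces of directional and planar shape analysis they can do so exactly,
at the optimal rate. Under negative curvature they cannot, and one must change
the message, the estimator or the target.

Three questions are not settled here. We do not know whether zero shift is
attained on every compact symmetric space. Theorem~\ref{thm:sharp} does not
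describe the transition between $r=c_1\eps$ and $r=C_1\eps$. Finally, our
constants depend on $M$, and we make no claim about their growth with the
dimension.

\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Proofs for compact spaces}\label{app:compact}

Let $K'=B(o,r_2)$, which is geodesically convex. There are $\mu,\eta_0>0$ such
that
\begin{align}
 \Hess\rho(x,y)&\succeq\mu I &&(x,y\in K'),\label{eq:convex}\\
 F_P(x)&\ge\min F_P+\eta_0 &&(P\text{ on }B(o,r_1),\ x\notin\operatorname{int}K').
 \label{eq:gap}
\end{align}
The first bound is Hessian comparison. For the second, $F_P(x)-\min F_P$ is
positive and continuous on a compact set of pairs $(P,x)$, where laws carry the
weak topology.

\subsection{Proof of Proposition~\ref{prop:corrector}}

\noindent\textbf{Rank one.}
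Scale $M$ to have diameter $\pi$, which is then also its injectivity radius. We
use the following standard facts \citep[Chapter~V, \S4]{Helgason1984}. Under the
uniform law, $\xi=\sin^2(d/2)$ has a $\mathrm{Beta}(a,b)$ distribution, with
$a=p/2$ and some $b>0$. The zonal spherical functions are the Jacobi polynomials
\[
 \phi_l(\xi)=\frac{\xi^{1-a}(1-\xi)^{1-b}}{(a)_l}\,
 \frac{d^l}{d\xi^l}\bigl\{\xi^{a+l-1}(1-\xi)^{b+l-1}\bigr\}.
\]
An invariant kernel has the expansion $f=\sum_lN_l\hat f(l)\phi_l$, where
$\hat f(l)=\int f\phi_l$ and the multiplicities $N_l$ grow polynomially.
Convolution multiplies coefficients. A kernel is smooth exactly when its
coefficients decay faster than every power of $l$.

The series for the squared arcsine gives
\[
 \rho=2\arcsin^2\sqrt\xi=\sum_{j\ge1}c_j\xi^j,\qquad
 c_j=\frac{4^j}{j^2\binom{2j}{j}}\asymp j^{-3/2}.
\]
Integrating each term by parts $l$ times yields
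\[
 (-1)^l\hat\rho(l)=\sum_{j\ge\max(l,1)}c_j\,\frac{j!}{(j-l)!}\,
 \frac{\mathrm B(a+j,b+l)}{(a)_l\,\mathrm B(a,b)} .
\]
All terms are positive, so no coefficient vanishes. For $l\ge2$, keep only
$j=l^2$. Then
\[
 \frac{j!}{(j-l)!}\,\frac{\Gamma(a+j)}{\Gamma(a+b+j+l)}
 \ge\frac{(j-l)^l}{(a+b+j+l)^{b+l}}\ge c\,l^{-2b},\qquad
 \frac{\Gamma(b+l)}{(a)_l}\ge c\,l^{b-a}.
\]
Hence $|\hat\rho(l)|\ge c\,l^{-3-a-b}$. Multiply $\rho$ by a smooth radial cutoff
that equals one for $d\le2r_3$ and vanishes near $d=\pi$. The result $\psi$ is
smooth. Therefore
\[
 w=\sum_lN_l\,\frac{\hat\psi(l)}{\hat\rho(l)}\,\phi_l
\]
is smooth, and $w*\rho=\psi$.

\medskip\noindent\textbf{Lie groups.}
Let $\mathfrak t$ be the Lie algebra of a maximal torus, $W$ the Weyl group, and
$\varsigma$ half the sum of the positive roots. Put
$j(v)=\sum_{\sigma\in W}\operatorname{sgn}(\sigma)e^{i\ip{\sigma\varsigma}{v}}$.
On class functions, at regular points,
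\[
 \Delta f=j^{-1}(\Delta_{\mathfrak t}+|\varsigma|^2)(jf)
\]
\citep[Chapter~II, \S3]{Helgason1984}. Applied to
$e^{i\ip{\sigma\varsigma}{v}}f$, the operator in parentheses replaces $f$ by
$\Delta_{\mathfrak t}f+2i\partial_{\sigma\varsigma}f$. Two such steps take
$|v|^2/2$ to $-4|\varsigma|^2$, for every $\sigma$. By continuity,
\begin{equation}\label{eq:biharmonic}
 \Delta^2\rho=-4|\varsigma|^2\qquad\text{on }\{d<\inj M\}.
\end{equation}
Let $G$ be the Green kernel of $\Delta^2$, so that $\Delta^2G=\Id-1$. It is
invariant, integrable, and smooth off the diagonal. Take a smooth radial cutoff
$\chi_0$ equal to one near the diagonal and supported in
$\{d<\inj M-2r_3\}$. Then $w=\Id-\Delta^2(\chi_0G)$ is smooth and invariant.
Moreover $\rho-w*\rho=(\chi_0G)*\Delta^2\rho$, which is constant on
$\{d\le2r_3\}$ by \eqref{eq:biharmonic}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Under $k_s(y,\cdot)$, the vector $\Log_yZ$ is symmetric about zero and has second
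moment $O(s^2)$. Apply Taylor's formula to $w(\cdot,z)$ and to its first
derivatives in $z$. This gives $|e_s|+|\nabla e_s|\le Cs^2$, where by symmetry
the gradient may be taken in either variable. Also $\int e_s(y,z)\,dz=0$. Thus
$A_0$ exists and $q(y,\cdot)$ is a positive probability density.

Put $u=\rho-w*\rho$. By commutativity,
\begin{equation}\label{eq:corrected}
 \rho*(k_s+e_s)=\rho-(u-k_s*u).
\end{equation}
The kernel $u$ is Lipschitz, so $|u-k_s*u|\le Cs$. Fix $s_0\le1$ so that this
bound is less than $\eta_0$ for $s\le s_0$. Since $u$ is constant on
$\{d\le2r_3\}$, the support of $k_s$ makes $u-k_s*u$ vanish on $\{d\le2r_2\}$.
The uniform part of $q$ adds a constant to the loss. This proves (b).

For (c), invariance lets us centre the ball at $o$. Up to a positive factor and
an additive constant, $F_{QP}$ equals $F_P$ on $K'$ and differs from it by less
than $\eta_0$ elsewhere. Now apply \eqref{eq:gap}.

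For (a), note that almost everywhere
\[
 |\nabla k_s|\le k_s/s+Cs^{-p}e^{-c/s}\le k_s/s+Cs^2 .
\]
The numerator in \eqref{eq:mechanism} is at least $k_s+A_0s^2/2$. When $t=1$,
it follows that $|\nabla\log q|\le C_0/s$ for a constant $C_0$. When $s=s_0$ and
$t\le1/2$, we have $q\ge1/2$ and $|\nabla\log q|\le Ct$. Choose $t_0$ with
$t_0C_0/s_0\le1/2$ and $Ct_0\le1$. In both cases of \eqref{eq:tuning},
$|\nabla\log q|\le\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Compactness, the uniform law of large numbers and Theorem~\ref{thm:exact}(c)
give $\hat x_n\to x_\star$ in probability. The loss is uniformly Lipschitz. It is
differentiable at $x_\star$ for almost every $Z$, since the cut locus has volume
zero. Near $x_\star$ we have $F_{QP}=c_\lambda F_P+a_\lambda$, which is smooth
with Hessian $H\succeq c_\lambda\mu I$ at $x_\star$. These are the hypotheses of
the $M$-estimation theorem of \citet[Theorem~5.23]{vdV1998}, which gives the
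normal limit.

We have $\tr\Xi\le Cc_\lambda^{-2}\{r^2+\E d(Y,Z)^2\}$. In the first case of
\eqref{eq:tuning}, $c_\lambda\ge c$ and $\E d(Y,Z)^2\le Cs^2\le C\lambda^{-2}$.
In the second, $c_\lambda\ge c\lambda$ and distances are bounded. This proves the
trace bound.

The Lipschitz property and the bracketing maximal inequality
\citep[Example~19.7 and Corollary~19.35]{vdV1998} give
\[
 \sup_{d(x,x_\star)\le3h_n}\bigl|(F_n-F_{QP})(x)-(F_n-F_{QP})(x_\star)\bigr|
 =O_P(h_n/\sqrt n).
\]
Since $d(\hat x_n,x_\star)=o_P(h_n)$, replacing $F_n$ by $F_{QP}$ changes $D_n$
by $O_P\{1/(\sqrt n\,h_n)\}$. Thus $\widehat H_n\to_PH$ in a smooth frame. The
map $x\mapsto\Log_xZ\otimes\Log_xZ$ is bounded and almost surely continuous at
$x_\star$. Dominated convergence and the law of large numbers give
$\widehat\Sigma_n\to_P\Sigma$. Finally $\Sigma\succ0$ because $Z$ has a density,
and Slutsky's lemma gives the coverage. \qed

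\subsection{Proof of Proposition~\ref{prop:compact}}

Let $v_s(y,\cdot)$ be the uniform density on $B(y,s/2)$, and let $a_s=v_s*v_s$.
Convolution by $a_s$ is self-adjoint on $L^2$, with spectrum in $[0,1]$. For
$s=c/N$, define
\[
 k=\Id-(\Id-a_s)^{*N}=\sum_{j=0}^{N-1}v_s*(\Id-a_s)^{*j}*v_s .
\]
This kernel has mass one. By Cauchy--Schwarz, $|k|\le CNs^{-p}\le CN^{p+1}$.

We claim that $u_N=\rho-k*\rho$ and its first two derivatives in $x$ are
$O(3^{-N})$ on $\{d\le2r_3\}$. Lift $\rho(x,\cdot)$, or one of these derivatives,
to a function $f$ on the compact isometry group. Convolution by $a_s$ is an
average of right translations by $\exp X$ with $|X|\le s$. If $y=g\cdot o$, the
quantity to be bounded is therefore an average of integrals
\[
 \pm\int_{[0,1]^N}\partial_{t_1}\cdots\partial_{t_N}
 f\bigl(ge^{t_1X_1}\cdots e^{t_NX_N}\bigr)\,dt .
\]
The loss is real analytic on $\{d<\inj M\}$. By compactness, $f$ extends to a
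uniformly bounded holomorphic function on a neighbourhood of $g$ of fixed size
in the complexified group. For complex $|t_i|\le4$, in a faithful representation,
\[
 \|e^{t_1X_1}\cdots e^{t_NX_N}-I\|\le e^{CNs}-1 .
\]
So the argument of $f$ stays in that neighbourhood when $c$ is small. Cauchy's
estimate on discs of radius three proves the claim.

To control the loss far from the data, put $s'=N^{-p-2}$ and
$\tilde k=k+a_{s'}-k*a_{s'}$. Then $\tilde k$ has mass one,
$|\tilde k|\le N^C$, and
\[
 \rho-\tilde k*\rho=u_N-a_{s'}*u_N .
\]
The Lipschitz constant of $u_N$ is $O(N^{p+1})$, so the right side is $O(1/N)$
everywhere. For large $N$ it is $O(3^{-N})$, with two derivatives, on
$\{d\le2r_2\}$.

Take $q=1-t+t\tilde k$ with $t=c\eps N^{-C}$, so that
$e^{-\eps/2}\le q\le e^{\eps/2}$. This density is $\eps$-LDP. By \eqref{eq:gap},
all minimisers of $F_{QP}$ lie in the interior of $K'$. There
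$t^{-1}F_{QP}-F_P$ is within $O(3^{-N})$ of a constant in $C^2$. By
\eqref{eq:convex}, the minimiser is unique and lies within $C3^{-N}$ of $b(P)$,
and the Hessian of $F_{QP}$ is at least $t\mu I/2$. The proof of
Theorem~\ref{thm:clt} gives the normal limit with $\tr\Xi\le C/t^2$. \qed

\section{Squared distance on spaces of noncompact type}\label{app:geometry}

Here and in Appendix~\ref{app:rigidity}, $M$ is irreducible of noncompact type,
so $p\ge2$. We use the following standard facts
\citep{Helgason1984,Eberlein1996}. The Jacobi operator $J_v=-R(\cdot,v)v$ is
positive semidefinite, and $\tr J_v=\kappa|v|^2$ for a constant $\kappa>0$. With
$\omega(t)=t\coth t$ and $v=\Log_xy$,
\begin{equation}\label{eq:hessian}
 \nabla\rho(x,y)=-v,\qquad
 \Hess\rho(x,y)=H_v:=\omega(J_v^{1/2})=I+\tfrac13J_v+O(|v|^4).
\end{equation}
In particular $H_v\succeq I$, so every Fr\'echet function is $1$-strongly convex,
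and
\begin{equation}\label{eq:trace}
 \Delta\rho(x,y)\asymp1+d(x,y).
\end{equation}

\begin{lemma}\label{lem:derivatives}
For every $j\ge1$, $|\nabla^j\rho(x,z)|\le C_j\{1+d(x,z)\}$.
\end{lemma}

\begin{proof}
After rescaling, $M$ is a totally geodesic submanifold of some $\SPD_m$
\citep[\S2.6]{Eberlein1996}. By homogeneity it suffices to treat $\SPD_m$ at
$X=I$. The gradient of $\rho(\cdot,Z)$ is $X\log(Z^{-1}X)$, where
\[
 \log(Z^{-1}X)=\int_0^\infty\bigl\{(1+t)^{-1}I-(X+tZ)^{-1}Z\bigr\}\,dt .
\]
For complex $X$ with $\|X-I\|\le1/2$, write
\[
 (X+tZ)^{-1}Z=\{I+(I+tZ)^{-1}(X-I)\}^{-1}(I+tZ)^{-1}Z .
\]
Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $Z$. The last
display differs from its value at $X=I$ by at most
$\lambda_+/\{(1+t\lambda_-)(1+t\lambda_+)\}$ in operator norm. The integral of
this bound is at most $2+\log(\lambda_+/\lambda_-)$. Hence the gradient extends
holomorphically to a fixed neighbourhood of $I$, where it is $O\{1+d(I,Z)\}$.
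Cauchy's estimates finish the proof.
\end{proof}

\begin{lemma}\label{lem:certificate}
Let $\mathcal D=\frac{2\kappa}{3}\Delta-\Delta^2$. Then
\[
 \mathcal D\rho(z,z)=0,\qquad
 \mathcal D\rho(x,z)\ge c\,\frac{d(x,z)^2}{1+d(x,z)} .
\]
\end{lemma}

\begin{proof}
Write $x=\Exp_zv$, with $v$ in a closed Weyl chamber of a maximal flat
$\mathfrak a$. Let $\alpha$ range over the positive roots, with multiplicities
$m_\alpha$. Then
\[
 \sum_\alpha m_\alpha\alpha(v)^2=\kappa|v|^2,\qquad
 \Delta\rho=\dim\mathfrak a+\sum_\alpha m_\alpha\omega\{\alpha(v)\}.
\]
Thus $\mathcal D\rho=\Delta\Psi$, where
\[
 \Psi(v)=\sum_\alpha m_\alpha\theta\{\alpha(v)\},\qquad
 \theta(t)=1+t^2/3-t\coth t .
\]
Since $\theta(t)=t^4/45+O(t^6)$, we have $\Delta\Psi=0$ at $v=0$. Next,
\[
 \theta''(t)=\frac23-\frac{2(t\cosh t-\sinh t)}{\sinh^3t}>0\qquad(t\ne0).
\]
Indeed, $\sinh^3t-3(t\cosh t-\sinh t)$ vanishes at zero and has derivative
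$3\sinh t\,(\sinh t\cosh t-t)>0$ for $t>0$. The behaviour of $\theta''$ at zero
and at infinity now gives $\theta''(t)\ge c\min(t^2,1)$.

In the open chamber, the radial form of the Laplacian
\citep[Chapter~II, \S3]{Helgason1984} is
\[
 \Delta\Psi=\sum_\alpha m_\alpha|\alpha|^2\theta''\{\alpha(v)\}
 +\sum_\alpha m_\alpha\coth\alpha(v)\ip{\alpha}{\nabla\Psi(v)} .
\]
Some root satisfies $\alpha(v)\ge c|v|$, so the first sum is at least
$c\min(|v|^2,1)$. The function $\Psi$ is convex on $\mathfrak a$ and invariant
under the root reflections. Hence $\ip{\alpha}{\nabla\Psi(v)}\ge0$ for each
$\alpha$. Since $\coth\alpha(v)\ge1\ge c\,\alpha(v)/|v|$, the second sum is at
least
\[
 \frac{c\kappa}{|v|}\ip{v}{\nabla\Psi(v)}
 =\frac{c\kappa}{|v|}\sum_\alpha m_\alpha\,\alpha(v)\,\theta'\{\alpha(v)\}.
\]
This is nonnegative, and it is at least $c|v|$ for $|v|\ge1$. Continuity extends
the bound to the walls of the chamber.
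\end{proof}

\begin{lemma}\label{lem:schur}
Every traceless endomorphism $B$ of a tangent space satisfies
\[
 |B|\le C\Bigl(|B-B^\T|+\sup_{|v|=1}|BJ_v-J_vB^\T|\Bigr).
\]
\end{lemma}

\begin{proof}
By homogeneity and finite dimension, it suffices to show that a symmetric $B$
commuting with every $J_v$ is scalar. Let $S$ be an eigenspace of $B$. Both $S$
and $S^\perp$ are invariant under every $J_v$. By polarisation,
$R(a,v)v'+R(a,v')v\in S$ for $a\in S$. Taking $v=a$ and $v'=a'\in S^\perp$ gives
$J_aa'\in S$. But $J_aa'\in S^\perp$, so $J_aa'=0$.

Identify the tangent space with the Cartan complement $\mathfrak p$. Since
$\ip{J_aa'}{a'}$ is a positive multiple of $|[a,a']|^2$, we get
$[S,S^\perp]=0$. By the Jacobi identity, $[S,S]$ annihilates $S^\perp$ and
$[S^\perp,S^\perp]$ annihilates $S$. These brackets act by skew maps, so the
isotropy algebra $[\mathfrak p,\mathfrak p]$ preserves $S$. Irreducibility gives
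$S=\mathfrak p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigidity}

Restrict $Q$ to $B(y,h)$ and rename its centre $o$. Put
$\eta=\shift(Q)+h^9=\zeta h^5$. Since $\zeta$ is small, so is $h$. We use normal
coordinates at $o$ and the radially parallel frame.

Fix a finite subset $\mathcal X$ of the unit ball of $T_oM$ with two properties.
It contains the origin and the vertices $\xi_0,\dots,\xi_p$ of a regular simplex
centred at the origin. Also, no nonzero polynomial of degree at most two vanishes
on it. Let
\[
 \cY=\Exp_o(h\mathcal X),\qquad y_i=\Exp_o(h\xi_i),\qquad U=B(o,c_\ast h),
\]
where $c_\ast$ is a small constant. For $x\in U$, the set $h^{-1}\Log_x\cY$ is
within $O(c_\ast+h^2)$ of $\mathcal X$. Hence the convex hull of the vectors
$\Log_xy_i$ contains a ball of radius $ch$ about zero. In addition, the values of
a quadratic polynomial on $h^{-1}\Log_x\cY$ control its coefficients uniformly.

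We repeatedly use one interpolation bound. Suppose a tensor field $T$ satisfies
$|T|\le\tau$ on $U$ and has tenth derivatives $O(1/h)$. Its Taylor polynomial of
degree nine approximates it within $O(h^9)$. Equivalence of norms on polynomials
then gives
\begin{equation}\label{eq:interp}
 |\nabla^jT|\le C(\tau+h^9)h^{-j}\quad\text{on }U,\qquad j\le3 .
\end{equation}

For $y\in\cY$, define
\begin{gather*}
 m(y)=1+\E\{d(o,Z)\mid y\},\qquad m=\max_{y\in\cY}m(y),\\
 L(x,y)=m^{-1}\E\{\rho(x,Z)\mid y\},\qquad V(x,y)=-\nabla L(x,y).
\end{gather*}
By Lemma~\ref{lem:derivatives}, we may differentiate under the expectation, and
each derivative of $L$ of fixed positive order is $O(1)$ on $B(o,2)$.

\medskip\noindent\textbf{Step 1: $V(x,y)$ is nearly linear in $\Log_xy$.}
Let $x\in U$, and let $\pi$ be a law on $\cY$ with $\sum_y\pi_y\Log_xy=0$. Then
$b(\pi)=x$. So $\sum_y\pi_yL(\cdot,y)$ has a critical point within $\eta$ of $x$,
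and
\begin{equation}\label{eq:balance}
 \Bigl|\sum_y\pi_yV(x,y)\Bigr|\le C\eta .
\end{equation}
Define an endomorphism $A(x)$ and an error field $\mathcal E$ by
\begin{align*}
 A(x)(\Log_xy_i-\Log_xy_0)&=V(x,y_i)-V(x,y_0),\qquad 1\le i\le p,\\
 \mathcal E(x,y)&=V(x,y)-A(x)\Log_xy .
\end{align*}
The matrix with columns $h^{-1}(\Log_xy_i-\Log_xy_0)$ has bounded inverse and
bounded derivatives in $x$. Thus $A$, $\mathcal E$ and their derivatives of any
fixed order are $O(1/h)$.

The left side of \eqref{eq:balance} equals $|\sum_y\pi_y\mathcal E(x,y)|$, and
$\mathcal E(x,y_i)$ does not depend on $i$. Taking $\pi$ on the simplex gives
$|\mathcal E(x,y_i)|\le C\eta$. For any other $y\in\cY$, take $\pi$ with a small
fixed weight on $y$ and the remaining weight on the simplex. Together with
\eqref{eq:interp}, this gives
\begin{equation}\label{eq:osband}
 |\mathcal E(x,y)|\le C\eta,\qquad |\nabla\mathcal E(x,y)|\le C\eta/h
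 \qquad(x\in U,\ y\in\cY).
\end{equation}

\medskip\noindent\textbf{Step 2: $A$ is nearly a constant scalar.}
Write $A=\sigma I+B$ with $B$ traceless, and let $v=\Log_xy$. By
\eqref{eq:hessian},
\[
 \nabla_aV=(\nabla_aA)v-AH_va+\nabla_a\mathcal E .
\]
The bilinear form $\ip{\nabla_aV}{a'}$ is symmetric, because $V$ is a gradient.
Define an antisymmetric form, linear in $v$, by
\[
 T_v(a,a')=\ip{(\nabla_aA)v}{a'}-\ip{(\nabla_{a'}A)v}{a}.
\]
The scalar part $\sigma H_v$ is symmetric. Taking antisymmetric parts and using
\eqref{eq:hessian} and \eqref{eq:osband}, we obtain
\[
 T_v-(B-B^\T)-\tfrac13(BJ_v-J_vB^\T)=O(\eta/h+|B|h^4),\qquad v\in\Log_x\cY .
\]
The left side is a polynomial of degree two in $v$. Bounding its three
homogeneous parts gives
\[
 |B-B^\T|+h\sup_{|v|=1}|T_v|+h^2\sup_{|v|=1}|BJ_v-J_vB^\T|
 \le C(\eta/h+|B|h^4).
\]
By Lemma~\ref{lem:schur}, the left side is at least $ch^2|B|$. Since $h$ is
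small,
\[
 |B|\le C\eta/h^3,\qquad \sup_{|v|=1}|T_v|\le C\eta/h^2 .
\]
Then \eqref{eq:interp} gives $|\nabla B|\le C\eta/h^4$. For orthonormal vectors
$a,a'$, which exist because $p\ge2$,
\[
 T_{a'}(a,a')=\partial_a\sigma+O(|\nabla B|).
\]
So $|\nabla\sigma|\le C\eta/h^4$. With $\sigma_0=\sigma(o)$, we conclude that
$|A-\sigma_0I|\le C\eta/h^3$ on $U$. By \eqref{eq:osband},
$|V(x,y)-\sigma_0\Log_xy|\le C\eta/h^2$. One more use of \eqref{eq:interp}
yields
\begin{equation}\label{eq:close}
 |\nabla^j(L-\sigma_0\rho)(o,y)|\le C\eta/h^{j+1}\le C\zeta,
 \qquad 1\le j\le4,\quad y\in\cY .
\end{equation}

\medskip\noindent\textbf{Step 3: the noise is small.}
By \eqref{eq:trace} and \eqref{eq:close},
\[
 m(y)/m\asymp\Delta L(o,y)=\sigma_0\Delta\rho(o,y)+O(\zeta),
 \qquad p\le\Delta\rho(o,y)\le2p .
\]
A point $y$ with $m(y)=m$ shows that $\sigma_0\ge c$. Taking $y=o$ then shows
that $m\le Cm(o)$.

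Since $\mathcal D\rho(o,o)=0$, \eqref{eq:close} gives
$|\mathcal DL(o,o)|\le C\zeta$. Let
\[
 \vartheta=\E\left\{\frac{d(o,Z)^2}{1+d(o,Z)}\ \middle|\ Y=o\right\}.
\]
The inequality $t\le1+t^2/(1+t)$ gives $m(o)\le2+\vartheta$. By
Lemma~\ref{lem:certificate},
\[
 c\,\vartheta\le m\,\mathcal DL(o,o)\le C(2+\vartheta)\zeta .
\]
For small $\zeta$ this implies $\vartheta\le C\zeta$. If the shift is zero, let
$h\to0$. \qed

\section{The optimal shift and the classification}\label{app:shift}

We first reduce to a single factor. Given a mechanism on a product, fix all but
one coordinate of the input and keep the corresponding coordinate of the output.
This increases neither the shift nor the privacy parameters. Conversely,
independent mechanisms on the factors combine, with the sum of their privacy
parameters and at most the sum of their shifts. A Euclidean factor has zero shift
under additive Laplace noise. A compact factor has arbitrarily small shift by
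Proposition~\ref{prop:compact}. In the remaining arguments we may therefore take
$M$ irreducible of noncompact type.

\subsection{Proof of Theorem~\ref{thm:main}}

The preceding paragraph proves that $\beta=0$ under nonnegative curvature. For
the converse, suppose that $(\eps,\delta)$-LDP kernels $Q_j$ have shift tending
to zero. Choose $y'$ with $d(o,y')=r/2$, and let $S=B(o,r/4)$. Apply
Theorem~\ref{thm:rigid} at $o$ and at $y'$, letting $j\to\infty$ and then
$h\to0$. This gives $Q_j(S\mid o)\to1$ and $Q_j(S\mid y')\to0$. The privacy
inequality yields $1\le\delta$, a contradiction. \qed

\subsection{Lower bounds in Theorem~\ref{thm:sharp}}

Let $Q$ be $\eps$-LDP with finite shift $\tau$. For all $x\in M$ and $y\in K$,
privacy gives
\begin{equation}\label{eq:privacy}
 \bigl|\E(\Log_xZ\mid y)-\E(\Log_xZ\mid o)\bigr|
 \le(e^\eps-1)\,\E\{d(x,Z)\mid o\}.
\end{equation}

\noindent\textbf{The case $r\le c_1\eps$.}
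We may assume $\tau\le cr^5$, since otherwise the bound already holds. For small
$r_0$, Theorem~\ref{thm:rigid} then applies at $o$ with $h=r$. In particular,
$\nu=\E\{d(o,Z)\mid o\}$ is bounded. Lemma~\ref{lem:derivatives} gives
$|\E(\Log_oZ\mid o)|\le C\tau$. If $d(o,y)=r$, strong convexity gives
$|\E(\Log_oZ\mid y)|\ge r-\tau$. By \eqref{eq:privacy}, $\nu\ge cr/\eps$. The
function $t^2/(1+t)$ is convex, so Jensen's inequality and
Theorem~\ref{thm:rigid} give
\[
 c\,r^2/\eps^2\le\frac{\nu^2}{1+\nu}\le C(\tau/r^5+r^4).
\]
Since $r^4\le r_0^2\,r^2/\eps^2$, the last term is absorbed when $r_0$ is small.
Thus $\tau\ge cr^7/\eps^2$.

\medskip\noindent\textbf{The case $r\ge C_1\eps$.}
We may assume $\tau\le r$. Put $L(x)=\E\{\rho(x,Z)\mid o\}/(1+\nu)$, with $\nu$
defined as above. Its second and third derivatives are $O(1)$ near $o$. The mean
$x_y$ of $Q(\cdot\mid y)$ lies within $\tau$ of $y$, and \eqref{eq:privacy} at
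$x=x_y$ gives $|\nabla L(x_y)|\le C\eps$. Hence $|\nabla L|\le C(\eps+\tau)$
throughout $K$.

By \eqref{eq:trace}, $\Hess L(o)$ has an eigenvalue at least $c$. Along the radius
of $K$ in the corresponding direction, the derivative of $L$ increases by at
least $cr-Cr^2$. Thus $\eps+\tau\ge cr$ for small $r_0$, and $\tau\ge cr/2$ when
$C_1$ is large. \qed

\subsection{Upper bounds in Theorem~\ref{thm:sharp}}

The constant output $Z=o$ has shift $r$, which settles the second case. Suppose
$r\le c_1\eps$.

\medskip\noindent\textbf{An isotropic mechanism.}
Let $\Lambda_s(y,z)\propto e^{-d(y,z)/s}$. Fix $s_1\le1/2$ so small that, for
$s\le s_1$, this is a probability density with second moment $O(s^2)$. Set
$s=8r/\eps$, which is at most $s_1$ for small $c_1$, and let
\[
 k=(1-s^2)\Lambda_s+s^2\Lambda_{s_1}.
\]
This kernel is $(\eps/4)$-LDP on $K$ and has second moment $O(s^2)$. It satisfies
$k(y,z)\ge cs^2$ for $y\in K$ and $z\in B(o,1)$.

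The invariant kernel $\psi=s^{-2}(\rho*k-\rho)$ has $x$-derivatives of each
positive order bounded uniformly in $s$ near the diagonal. To see this, use
Taylor's formula and the symmetry of $\Log_yZ$ on the event $d(y,Z)\le1$, and
Lemma~\ref{lem:derivatives} on its complement.

Use normal coordinates at $o$. The function $\psi(\cdot,o)$ is even, and by
irreducibility its quadratic part is a multiple of $|x|^2$. So there are
constants $a_0$ and $a=O(1)$ such that $\phi=\psi-a_0-a\rho$ satisfies
$\phi(x,o)=\Pi(x)+O(|x|^6)$. Here $\Pi$ is a homogeneous quartic with bounded
coefficients. The transvection taking $y$ to $o$ sends $x$ to
$x-y+O(|x|^3+|y|^3)$. Invariance therefore gives the Taylor expansion
\begin{equation}\label{eq:quartic}
 \phi(x,y)=\Pi(x-y)+O(|x|^6+|y|^6),
\end{equation}
which is uniform in $s$ and may be differentiated.

\medskip\noindent\textbf{Signed corrections.}
We claim that for each multi-index $\gamma$ with $1\le|\gamma|\le3$ there is a
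function $f_\gamma$ supported in $B(o,1)$, with $|f_\gamma|\le C$ and
$\int f_\gamma=0$, such that
\begin{equation}\label{eq:jets}
 \int\rho(x,z)f_\gamma(z)\,dz
 =\const+(-1)^{|\gamma|}\partial^\gamma\Pi(x)+O(|x|^{6-|\gamma|}).
\end{equation}

Call the Taylor terms of degrees one to three at $o$ the jet of a function. Let
$\mathcal J$ be the space of jets of $\int\rho(\cdot,z)f(z)\,dz$, where $f$
ranges over bounded functions on $B(o,1)$ with integral zero. Suppose a linear
functional $D$ of the jet annihilates $\mathcal J$. Then $D\rho(\cdot,z)$ is
constant for $z\in B(o,1)$, and by analyticity for all $z$. Since $k$ is a
probability kernel, $D\phi(\cdot,y)$ is constant in $y$. So $D$ annihilates the
jet of $\partial_y^\gamma\phi(\cdot,o)$, and this jet must belong to
$\mathcal J$.

The space $\mathcal J$ has finite dimension and does not depend on $s$. Hence the
jet is realised by a uniformly bounded $f_\gamma$. It has parity
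$(-1)^{|\gamma|}$, so we may give $f_\gamma$ that parity under the symmetry at
$o$. For $|\gamma|=2,3$, \eqref{eq:jets} now follows from \eqref{eq:quartic}. For
$|\gamma|=1$ the integral is odd, so it has no term of degree four, and
\eqref{eq:jets} holds as well.

\medskip\noindent\textbf{The corrected mechanism.}
Define
\[
 q(y,z)=k(y,z)-s^2\Biggl\{\frac23\sum_{|\gamma|=1}y^\gamma f_\gamma(z)
 +\sum_{|\gamma|=2,3}\frac{y^\gamma}{\gamma!}f_\gamma(z)\Biggr\}.
\]
Then $\int q(y,z)\,dz=1$ and $|q/k-1|\le Cr$. For small $c_1$ we have
$e^{-\eps/4}\le q/k\le e^{\eps/4}$, so $q$ is an $\eps$-LDP density.

Expand $\Pi(x-y)$ in powers of $y$. By \eqref{eq:jets}, the correction removes
two thirds of the linear term and all of the quadratic and cubic terms. Thus, for
$x,y\in K$,
\[
 \int\rho(x,z)q(y,z)\,dz=(1+as^2)\rho(x,y)
 +s^2\Bigl\{\Pi(x)-\tfrac13y^\T\partial\Pi(x)\Bigr\}+g(y)+s^2\mathcal R(x,y),
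\]
where $g$ does not depend on $x$ and $|\partial_x\mathcal R|\le Cr^5$. By Euler's
identity, the coordinate gradient of the expression in braces is
$\frac13\partial^2\Pi(x)(x-y)$. Also $\partial_x\rho(x,y)=x-y+O(r^3)$ and
$\partial^2\Pi(x)=O(r^2)$. Integrating over $y\sim P$ gives
\[
 \partial F_{QP}(x)=\Bigl\{(1+as^2)I+\tfrac13s^2\partial^2\Pi(x)\Bigr\}
 \partial F_P(x)+O(s^2r^5),\qquad x\in K .
\]
The first term vanishes at $x=b(P)$. Since $F_{QP}$ is $1$-strongly convex,
$\shift(Q)\le Cs^2r^5\le Cr^7/\eps^2$. \qed

\subsection{Proof of Proposition~\ref{prop:busemann}}

A Busemann function is the limit of $\{\rho(\cdot,z)-\rho(y,z)\}/d(y,z)$ as $z$
moves out along its ray. By Lemma~\ref{lem:derivatives} it is smooth, with
uniformly bounded derivatives. By \eqref{eq:hessian}, its Hessian at $x$ is
$J_v^{1/2}$, where $v$ is the unit vector at $x$ pointing to the endpoint of the
ray. Endpoints of uniformly chosen rays have full support in the boundary. Each
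nonzero $a$ satisfies $J_va\ne0$ for some $v$, because $\kappa>0$. Hence
$\ell(\cdot,y)$ has positive-definite Hessian everywhere. Its gradient vanishes
at $y$, so it is coercive. This gives existence and uniqueness of $b^\circ(P)$.

Let $Q$ be invariant with a finite first moment. The isometries fixing a boundary
point act transitively on $M$ and change its Busemann function only by constants
\citep[\S2.17]{Eberlein1996}. So
\[
 \E\{B_{x,v}(Z)\mid y\}-B_{x,v}(y)
\]
does not depend on $y$. Its average over $v$ does not depend on $x$, by
invariance. Since $\ell$ is invariant and hence symmetric,
$\E\{\ell(x,Z)\mid y\}=\ell(x,y)+\const$. The minimiser is therefore preserved.

Finally, evenness and irreducibility give $\ell=a\rho+O(d^4)$ with $a>0$, as a
Taylor expansion. The gradient of $\E_P\ell(\cdot,Y)$ at $b(P)$ is thus
$O(r^3)$. For small $r$ its Hessian is at least $aI/2$ on a fixed neighbourhood
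of $o$, which gives the distance bound. \qed

\end{document}
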